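# Biorders, Debates and the Limit of Relational Semantics for Vocabulary-independent Belief Revision

Claude

*Autonomous unpublished manuscript*

## Abstract

Representation theorems for belief revision have been obtained for ever weaker orderings of possible worlds, most recently for biorders. We determine how far this process can go. We study one-step operators over finite propositional languages, assuming only Closure and Extensionality. The classes of operators we consider are *vocabulary-independent*: they allow passing to definable sublanguages and adding irrelevant atoms. We prove that such a class can be represented by finitely many relations on worlds, under any selection rule at all, if and only if it satisfies a version of Disjunctive Overlap and Disjunctive Rationality for some fixed number of disjuncts. Otherwise, describing its members takes a number of bits exponential in the number of worlds. A single construction covers the whole positive side. It is a *debate* in which each party draws lots and cites a bounded number of worlds, with a bound independent of the language. Biorder revision is the successful case with one world per party and no lots. For a finite set of universal postulates defining a vocabulary-independent class, it is decidable on which side the class falls. We also apply the results to the credible sets of credibility-limited revision.

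## 1 Introduction and Motivation

The AGM postulates (Alchourrón, Gärdenfors and Makinson 1985) owe much of their influence to a representation theorem. An agent who obeys them behaves as if it had a total preorder on possible worlds (Grove 1988; Katsuno and Mendelzon 1991). With $n$ worlds there are $2^n$ possible inputs, and one relation accounts for the responses to all of them.

Less idealised agents have been modelled by weakening the postulates and the ordering together. This has led to semiorders (Peppas and Williams 2014), interval orders (Rott 2014) and now biorders (Booth and Varzinczak 2026). At the last step Vacuity, Subexpansion and even Consistency have gone, and in the non-prioritised variants Success is given up. Yet a relation on worlds still does the work. Which postulates make such a representation possible, and where does the sequence of generalisations end?

Booth and Varzinczak's result points to an answer. Apart from basic requirements, their operators are characterised by two postulates on disjunctions. Together these say that the agent's verdict on a sentence, given a disjunction, agrees with its verdict given one of the two disjuncts. We weaken this as follows:

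> *$k$-Disjunction.* From any $k+1$ disjuncts, some one can be dropped without changing the verdict on a given sentence.

We show that this scheme marks the exact boundary. Our setting is one-step revision in finite propositional languages, with Closure and Extensionality as the only standing postulates. There are three main results.

1. **Representation.** Every operator satisfying $k$-Disjunction is generated by a decisive debate, a binary relation between cases and objections that cite at most $m_k$ worlds each. The number $m_k$ depends only on $k$. Conversely, decisive debates citing at most $m$ worlds satisfy $2m$-Disjunction (Theorem 2).
2. **Dichotomy.** A vocabulary-independent class of operators either satisfies some $k$-Disjunction postulate, or has no representation by finitely many relations on worlds, whatever their arities and however they are used (Theorem 4).
3. **Decidability.** When such a class is given by finitely many universal postulates, an algorithm tells which case holds (Theorem 5).

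Thus, among vocabulary-independent theories, anything that relations on worlds can represent is already represented by debates of bounded width.

Section 2 fixes the setting. Section 3 introduces debates and gives the representation theorem. Section 4 contains the dichotomy and the decision procedure. Section 5 takes up Booth and Varzinczak's question about strengthening and weakening the conditions on credible sets. Section 6 discusses related work and Section 7 concludes. Proofs are in the Appendix.

## 2 Formal Preliminaries and Conventions

### 2.1 Propositional Notation

A *vocabulary* is a finite non-empty set $\mathcal P$ of atoms. Its valuations, or *worlds*, form the set $\mathcal U$, and $n=|\mathcal U|=2^{|\mathcal P|}$. We write $[\![\alpha]\!]$ for the set of models of $\alpha$. Every subset of $\mathcal U$ has this form.

### 2.2 Operators and Postulates

We consider one belief set $K$ at a time. An *operator* over $\mathcal P$ is a map $\alpha\mapsto K\circ\alpha$ whose values are deductively closed (Closure) and agree on equivalent inputs (Extensionality). Where a postulate mentions $K$ itself, we read it as $K\circ\top$. An operator is thus the same as a function
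$$F:2^{\mathcal U}\to2^{\mathcal U},\qquad F([\![\alpha]\!])=[\![K\circ\alpha]\!].$$
Its *verdict* on $\gamma$ at $A\subseteq\mathcal U$ is $f_\gamma(A)=1$ if $F(A)\subseteq[\![\gamma]\!]$, and $f_\gamma(A)=0$ otherwise.

A *postulate* is a universally quantified Boolean combination of statements $\varphi\in K\circ\psi$ and $\models\varphi$, where $\varphi,\psi$ are Boolean combinations of variables ranging over sentences. All the AGM revision postulates can be written in this form. We shall refer to the following ones.

- **Success:** $\alpha\in K\circ\alpha$.
- **Inclusion:** $K\circ\alpha\subseteq Cn(K\cup\{\alpha\})$.
- **Consistency:** if $\alpha$ is consistent, so is $K\circ\alpha$.
- **Disjunctive Overlap:** $K\circ\alpha\cap K\circ\beta\subseteq K\circ(\alpha\vee\beta)$.
- **Disjunctive Rationality:** $K\circ(\alpha\vee\beta)\subseteq K\circ\alpha\cup K\circ\beta$.
- **Cautious Monotony:** if $\beta\in K\circ\alpha$, then $K\circ\alpha\subseteq K\circ(\alpha\wedge\beta)$.

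A *biorder* is a relation $\le$ on $\mathcal U$ whose down-sets $\{v\mid v\le u\}$ are nested. An operator is *biorder-based* (BOB) if, for some biorder,
$$F(A)=\{v\in A\mid v\le u\text{ for all }u\in A\}.$$
Its non-prioritised variant returns $K$ whenever this set is empty.

**Theorem 1** (Booth and Varzinczak 2026, Theorem 3). *An operator with $K$ consistent is BOB iff it satisfies Success, Inclusion, Disjunctive Overlap and Disjunctive Rationality.*

### 2.3 Change of Vocabulary

A *class* of operators may have members over any vocabulary. Two operations connect different vocabularies.

First, let $h:\mathcal U\to\mathcal U'$ be a surjection. It translates each sentence $\varphi$ over $\mathcal P'$ into a sentence with models $h^{-1}[\![\varphi]\!]$. The *reduct* of $F$ along $h$ is
$$F'(A')=h\big(F(h^{-1}A')\big).$$
This is the same agent, observed through a definable sublanguage. The translation preserves connectives, validity, invalidity and verdicts, so reducts preserve every postulate.

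Second, let $\mathcal P\subseteq\mathcal P^+$, with restriction map $r:\mathcal U^+\to\mathcal U$. An operator $F^+$ is a *neutral extension* of $F$ if
$$r\big(F^+(A)\big)=F(rA)\quad\text{for all }A\subseteq\mathcal U^+.$$
Conclusions about the old atoms then depend only on what the input implies about the old atoms. Nothing is demanded of conclusions about the new ones.

**Definition 1 (Vocabulary Independence).** A class is **vocabulary-independent** if it is closed under reducts and contains, for each member and each larger vocabulary, a neutral extension of that member. A set of postulates is **extensible** if the class it defines is vocabulary-independent.

The AGM, interval order-based and BOB operators form vocabulary-independent classes, as do the non-prioritised BOB operators. Each class is defined by postulates (Booth and Varzinczak 2026), and a neutral extension is obtained by comparing new worlds through their restrictions.

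**Definition 2 (Relational Semantics).** A class has a **relational semantics** if there are a finite list of arities and a rule, turning relations of those arities on $\mathcal U$ into an operator, that produces every member of the class.

The rule is unrestricted, so this amounts to the class having at most $2^{\mathrm{poly}(n)}$ members over each vocabulary. The definition is deliberately generous, which strengthens our negative result. Our positive result uses one fixed rule.

## 3 Debate-based Revision

### 3.1 The $k$-Disjunction Postulates

Let $k\ge1$. For $\alpha=\alpha_0\vee\dots\vee\alpha_k$, write $\alpha_{-i}$ for the disjunction with $\alpha_i$ left out. The postulate of $k$-Disjunction is
$$\bigcap_{i=0}^kK\circ\alpha_{-i}\ \subseteq\ K\circ\alpha\ \subseteq\ \bigcup_{i=0}^kK\circ\alpha_{-i}.\tag{$\mathrm{Dis}_k$}$$
So $\mathrm{Dis}_1$ is Disjunctive Overlap together with Disjunctive Rationality.

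There is a useful reformulation. Given $f:2^{\mathcal U}\to\{0,1\}$, call $D\subseteq A$ *critical at* $A$ if $f(A\setminus D)\ne f(A)$. Call $f$ *$k$-bounded* if no $A$ has $k+1$ pairwise disjoint critical subsets. Then **$\mathrm{Dis}_k$ holds iff every $f_\gamma$ is $k$-bounded.** Indeed, a failure of $\mathrm{Dis}_k$ gives the disjoint critical sets $[\![\alpha]\!]\setminus[\![\alpha_{-i}]\!]$. Conversely, disjoint critical sets $D_0,\dots,D_k$ at $A$ give a failure with $[\![\alpha_i]\!]=A\setminus\bigcup_{j\ne i}D_j$. In particular, $\mathrm{Dis}_k$ implies $\mathrm{Dis}_{k+1}$.

**Definition 3 (Justification).** A **justification** of the verdict on $\gamma$ at $A$ is a set $J\subseteq A$ such that $f_\gamma(A')=f_\gamma(A)$ whenever $J\subseteq A'\subseteq A$.

As long as the worlds in $J$ remain possible, further information cannot overturn the verdict. A justification meets every critical set. Hence an operator whose verdicts all have justifications of size at most $k$ satisfies $\mathrm{Dis}_k$.

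**Example 1.** Non-prioritised BOB operators satisfy $\mathrm{Dis}_2$. For a justification at $A\neq\emptyset$, take a world whose down-set is smallest among those of $A$. If $A$ has optimal worlds, add one, choosing it to falsify $\gamma$ if possible.

An agent who believes what follows under each of $k$ total preorders satisfies $\mathrm{Dis}_k$. Here one takes an optimal world from each preorder, again falsifying $\gamma$ if possible.

### 3.2 Debates

Biorder revision can be read as a contest. An advocate puts forward a world $w$, an opponent answers with a world $u$, and $w$ survives if $w\le u$. Since the down-sets are nested, the opponent has one answer that defeats all the losing worlds. We generalise this by letting each party cite several worlds and choose them at random.

Fix $m$. A *scenario* is a set of at most $m$ worlds. A *lottery in* $A$ is a random scenario contained in $A$.

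**Definition 4 (Debate).** A **debate of width** $m$ is a binary relation $\preceq$ between *cases* $(w,B)$ and *objections* $C$, where $w$ is a world and $B,C$ are scenarios.

- A world $w$ is **optimal** for $A$ if some lottery $\mathbf B$ in $A$ has $\Pr[(w,\mathbf B)\preceq C]\ge2/3$ for every scenario $C\subseteq A$.
- The debate is **decisive** if, for every $A$, some lottery $\mathbf C$ in $A$ has $\Pr[(w,B)\preceq\mathbf C]\le1/3$ for every non-optimal $w$ and every scenario $B\subseteq A$.
- A decisive debate is **pure** if all these lotteries can be taken to be constant.

An operator is **based on** the debate if $F(A)$ is always the set of worlds optimal for $A$.

Read $(w,B)\preceq C$ as "the case $B$ for $w$ withstands the objection $C$". The relation is fixed before any input arrives, and the input only limits which worlds may be cited. We do not require $w\in A$, so non-prioritised operators are included.

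**Proposition 1.** *For an operator satisfying Success, with $K$ consistent, the following are equivalent: it is BOB; it is based on a pure debate of width 1; it satisfies $\mathrm{Dis}_1$.*

Our representation theorem covers every $k$, with no success or consistency assumption.

**Theorem 2.** *There are numbers $m_k=(k+1)^{O(k)}$, independent of the vocabulary, such that:*

*(i) every operator based on a decisive debate of width $m\ge 1$ satisfies $\mathrm{Dis}_{2m}$;*

*(ii) every operator satisfying $\mathrm{Dis}_k$ is based on a decisive debate of width $m_k$.*

For (ii) we use the debate that the operator itself reveals:
$$(w,B)\preceq C\quad\text{iff}\quad w\in F(B\cup C).\tag{1}$$
This extends the familiar recipe "$w\le u$ iff $w\in F(\{w,u\})$". The difficulty is to show that small inputs govern arbitrarily large ones in this way. That is the content of the following lemma.

**Lemma 1.** *Let $f$ be $k$-bounded. For every $A$ there is a random set $Z\subseteq A$ of size at most $m_k$ such that*
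$$\Pr[f(Z\cup P)=f(A)]\ge2/3\quad\text{for every }P\subseteq A\text{ with }|P|\le m_k.$$

The proof starts from $Z=A$ and shrinks the size bound repeatedly. Deleting worlds at random would accumulate error at every round. Instead, each round extracts much smaller sets that can merely *repair* a wrong verdict. It then shows that $k+1$ independent repairs together force the right one.

### 3.3 Justifications and the Need for Lotteries

Sampling from the winning lottery yields a short justification.

**Theorem 3.** *If an operator satisfies $\mathrm{Dis}_k$, each of its verdicts has a justification of size at most $36\,m_k(m_k+1)\,|\mathcal P|$.*

For fixed $k$, a justification can therefore be written as a sentence of length polynomial in the number of atoms. The next result shows that linear growth in $|\mathcal P|$ is unavoidable, and that Theorem 2 is false without lotteries.

**Proposition 2.** *For every sufficiently large $\mathcal P$, some operator satisfying Success, Disjunctive Overlap and $\mathrm{Dis}_3$ has a verdict with no justification of size at most $\lfloor|\mathcal P|/2\rfloor$. It is based on no pure debate of that width or less.*

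## 4 The Limit of Relational Semantics

### 4.1 The Dichotomy

We now pass from single operators to classes.

**Theorem 4.** *For a vocabulary-independent class $\mathcal O$, the following are equivalent.*

*(a) $\mathcal O$ has a relational semantics.*

*(b) Over some vocabulary with $n\ge4$ worlds, $\mathcal O$ has fewer than $2^{2^{n/2}/n}$ members.*

*(c) For some $k$, all members satisfy $\mathrm{Dis}_k$.*

*(d) For some $m$, all members are based on decisive debates of width $m$.*

*(e) For some $c$, every verdict of every member has a justification of size at most $c|\mathcal P|$.*

So the number of bits needed to specify a member is either polynomial in $n$, or at least $2^{n/2}/n$ for every vocabulary with $n\ge4$. No vocabulary-independent theory lies in between.

**Example 2.** Success, Consistency, Disjunctive Overlap and Cautious Monotony form an extensible set (see the Appendix). They hold when $F$ selects the minimal worlds of a strict partial order. Take the order whose only comparisons are $a_i<b_i$ for $0\le i\le k$. Let $A$ consist of all the $a_i$ and $b_i$, and let $\gamma$ hold exactly at the $a_i$. Each $\{a_i\}$ is critical, so $\mathrm{Dis}_k$ fails.

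These postulates therefore have no relational semantics. The multiple copies of worlds in preferential models (Kraus, Lehmann and Magidor 1990) cannot be traded for any finite list of relations on the worlds themselves.

Both halves of Definition 1 matter. Operators given by partial orders have a relational semantics and neutral extensions, yet satisfy no common $\mathrm{Dis}_k$. Section 5 gives a similar example that is closed under reducts.

### 4.2 Deciding Which Case Holds

Condition (c) ranges over all $k$. We show that when it fails, it fails on one of finitely many explicit families of operators. This gives an algorithm.

**Theorem 5.** *There is an algorithm that, given a finite extensible set of postulates, decides whether the class they define has a relational semantics.*

Extensibility is assumed of the input and is not tested by the algorithm.

## 5 Credible Sets

In credibility-limited revision (Hansson et al. 2001), an input is accepted only if it belongs to a credible set $\mathcal C$. Booth and Varzinczak replace closure of $\mathcal C$ under single-sentence consequence by a weaker condition, and work with the pair:

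- **C3:** if $\alpha\vee\beta\in\mathcal C$, then $\alpha\in\mathcal C$ or $\beta\in\mathcal C$.
- **C4′:** if $\alpha,\beta\in\mathcal C$, then $\alpha\vee\beta\in\mathcal C$.

They ask how their conditions might be strengthened or weakened. We treat this question for vocabulary-independent conditions on $\mathcal C$ alone.

Here a *credible set* is a set of consistent sentences that contains $\top$ and is closed under equivalence. We identify it with the operator that has $F(A)=\mathcal U$ for credible $A$ and $F(A)=\emptyset$ otherwise. In a reduct, $A'$ is credible iff $h^{-1}A'$ is. In a neutral extension, $A$ is credible iff $rA$ is. Theorem 4 then identifies the weakenings that keep a relational semantics.

**Corollary 1.** *A vocabulary-independent class of credible sets has a relational semantics iff, for some $k$, every member satisfies the following for all $\alpha=\alpha_0\vee\dots\vee\alpha_k$:*

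- *if $\alpha\in\mathcal C$, then some $\alpha_{-i}\in\mathcal C$;*
- *if every $\alpha_{-i}\in\mathcal C$, then $\alpha\in\mathcal C$.*

*None of C3, C4′ and single-sentence closure defines, by itself, a class with a relational semantics.*

For the strengthenings, let the *depth* of $\mathcal C$ be the greatest length $d$ of a chain $\mathcal U=A_1\supsetneq\dots\supsetneq A_d\ne\emptyset$ whose members are alternately credible and incredible. It measures how often added detail can reverse the agent's attitude to a report.

**Proposition 3.** *The non-empty vocabulary-independent classes of credible sets satisfying C3 and C4′ are exactly the class of all such sets and, for each $d\ge1$, its subclass of sets of depth at most $d$.*

Depth 1 makes every consistent input credible. Given C3 and C4′, depth at most 2 is single-sentence closure.

Finally, consider the credible sets $\{A\mid\mu(A)>0\}$, where $\mu$ is a signed measure with $\mu(\mathcal U)>0$. They are closed under reducts and, being linear threshold functions, number $2^{O(n^2)}$. Giving weight $1$ to $k+1$ worlds, $-k-\frac12$ to one more and $0$ to the rest violates $\mathrm{Dis}_k$. So neutral extensions cannot be omitted from Theorem 4.

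## 6 Related Work

The closest work is that of Booth and Varzinczak (2026). Their characterisation of BOB revision is the successful case of $\mathrm{Dis}_1$, and we use it in Proposition 1. Freund (1993) represented preferential inference with Disjunctive Rationality by *filtered* models, in which any two non-minimal models of a sentence are beaten by a common model of it. Decisiveness is a randomised relative of that condition. Schwind (2025) had earlier argued against single-sentence closure and characterised operators that do without it.

Turán and Yaggie (2015) start from a class of orders and ask whether postulates characterise it. We ask the converse question, allowing arbitrary relations and rules. Their postulates, like those of Katsuno and Mendelzon, may quantify over worlds or combine revision outcomes as formulas, and so need not survive reducts. Marquis and Schwind (2014) study language independence of individual change operators, whereas Definition 1 constrains classes.

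Up to complementing the input, the least $k$ for which $f$ is $k$-bounded is the *monotone block sensitivity* of Knop, Lovett, McGuire and Yuan (2021). The size needed for justifications is their *hitting set complexity*; see also Byramji et al. (2024). Lemma 3 below is a weaker form of their Lemma 3.2 and Claim 3.5, proved by their method. They bound hitting set complexity by $O(k^2\log S)$, where $S$ is the number of monomials in the polynomial for the function. As they note, $S$ can be exponential in $n$ already for $k=2$. Applied to a single Boolean function, our argument gives $O_k(\log n)$. We know of no earlier form of this bound or of Lemma 1.

Several other tools are borrowed. Debates resemble one-round refereed games (Feige and Kilian 1997). The sampling step in Theorem 3 is that of Lipton and Young (1994), and the tournaments in Proposition 2 are those of Erdős (1963). The layered form used for Proposition 3 is a decision list (Rivest 1987). Its connection with closure under unions is familiar from parity conditions (Zielonka 1998).

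## 7 Concluding Remarks

For vocabulary-independent theories of one-step revision over finite languages, we have shown that (*i*) a relational semantics exists exactly when some $k$-Disjunction postulate holds, (*ii*) decisive debates of bounded width then always provide one, and (*iii*) for finite sets of universal postulates the question is decidable. Success and Consistency play no part in the criterion.

Three questions remain. We do not know whether $m_k$ can be polynomial in $k$. Theorem 2 matches the two hierarchies only up to a change of index, so exact postulates for each width are still to be found. Finally, our results do not address iterated revision, where one would want to know how a debate should itself change after an input.

## Appendix: Proofs

### A.1 Bounded Functions

Throughout this subsection $f$ is $k$-bounded and $q=2k(k+1)(k+2)$.

**Lemma 2.** *For all $P$ and $G$ there is $Y\subseteq G$ with $|Y|\le k$ and $f(P\cup Y)=f(P\cup G)$.*

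*Proof.* Take $Y\subseteq G$ minimal with $f(P\cup Y)=f(P\cup G)$. It is disjoint from $P$, and each of its singletons is critical at $P\cup Y$. ∎

**Lemma 3** (after Knop et al. 2021). *If $E$ is a random set with $\Pr[x\in E]\le p$ for all $x$, then $\Pr[f(A\setminus E)\ne f(A)]\le qp$ for every $A$.*

*Proof.* Let $q^*$ be the least non-negative constant that can replace $q$ in the statement. It exists because $|\mathcal U|$ works. Suppose $q^*>q$.

Since $q^*/2$ does not work, there are $A,E,p$ with $\Pr[f(A\setminus E)\ne f(A)]>q^*p/2$. Conditioning $E\cap A$ on this event gives a random set $D$, always critical at $A$, with $\Pr[x\in D]\le2/q^*$ for all $x$.

Take independent copies $D_0,\dots,D_k$. Let $O$ be the set of worlds lying in at least two of them. Let $O_i$ be the set of worlds lying in at least two of the $D_j$ with $j\ne i$. Each world lies in $O$, and hence in $O_i$, with probability at most $2k(k+1)/q^{*2}$. Also, $O_i$ is independent of $D_i$. So each of the $k+2$ events
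$$f(A\setminus O)\ne f(A),\qquad f\big((A\setminus D_i)\setminus O_i\big)\ne f(A\setminus D_i)\quad(0\le i\le k)$$
has probability at most $2k(k+1)/q^*$. These bounds sum to $q/q^*<1$, so in some outcome none of the events occurs.

Since $(A\setminus D_i)\setminus O_i=(A\setminus O)\setminus D_i$, the $k+1$ disjoint sets $D_i\setminus O$ are then critical at $A\setminus O$. This contradicts $k$-boundedness. ∎

**Proof of Lemma 1.** Put
$$t=4q,\quad L=3072(k+1)^2t^2,\quad d=kL^k,\quad R=4t^3d,\quad m_k=Lt^4d^3.$$
Then $m_k=(k+1)^{O(k)}$. Fix $A$. Replacing $f$ by $1-f$ if necessary, assume $f(A)=1$. All sets below are subsets of $A$.

Call an integer $M$ *good* if some random set $Z$ of size at most $M$ has $\Pr[f(Z\cup P)=1]\ge2/3$ for every $P$ of size at most $M$. Every $M\ge|A|$ is good, by taking $Z=A$. It therefore suffices to prove:

> If $M\ge m_k$ and $2t^2M$ is good, then $M$ is good.

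Fix such an $M$. Put $s=M/(96(k+1)^2)$ and $N=4t^2M$. The constants were chosen so that
$$4N/L=s/2\qquad\text{and}\qquad dR^2\le s/2.\tag{2}$$
Say that $H$ *repairs* $P$ if $f(P\cup Y)=1$ for some $Y\subseteq H$. Every superset of $H$ then repairs $P$ too.

**Claim.** For every distribution $\pi$ on sets of size at most $2M$, some set of size at most $s$ repairs $P\sim\pi$ with probability at least $1/32$.

Suppose the Claim fails for $\pi$. Steps 1–3 derive a contradiction.

*Step 1: a small set blocks all repairs.* Fix $H\subseteq G$ with $|G|\le N$ and $|H|\le s/2$. For each $P$, choose a maximal family of pairwise disjoint non-empty sets $Y\subseteq G\setminus H$ with $|Y|\le k$ and $f(P\cup H\cup Y)=1$. Call $P$ *easy* if $f(P\cup H)=1$ or this family has at least $L^k$ members.

Let $G'$ contain each element of $G$ independently with probability $1/L$. The set $H\cup G'$ repairs a given easy $P$ with probability at least $1-(1-L^{-k})^{L^k}\ge1/2$. By Markov's inequality and (2), $\Pr[|G'|>s/2]\le1/4$. Averaging, some fixed $H\cup G'$ of size at most $s$ repairs $P\sim\pi$ with probability at least $\frac14\Pr[P\text{ is easy}]$. Hence $\Pr[P\text{ is easy}]<1/8$.

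For easy $P$, put $D_H(P)=\emptyset$. For other $P$, let $D_H(P)$ be the union of the chosen family. In both cases $D_H(P)\subseteq G\setminus H$ and $|D_H(P)|\le d$. If $P$ is not easy, then
$$f\big(P\cup(G\setminus D_H(P))\big)=0.$$
Otherwise Lemma 2, applied to $P\cup H$ and $G\setminus(H\cup D_H(P))$, would supply a further member of the family.

*Step 2: the blocking sets can be spread out.* Keep $G$ fixed. Put $H_1=\emptyset$ and
$$H_{\rho+1}=H_\rho\cup\{x\mid\Pr_{P\sim\pi}[x\in D_{H_\rho}(P)]>1/R\}.$$
Each round adds at most $dR$ elements. By (2), Step 1 applies to all of $H_1,\dots,H_R$. A given $x$ exceeds the threshold $1/R$ in at most one round, because afterwards it lies in $H_\rho$.

Draw $P\sim\pi$ and an independent uniform $\rho\in\{1,\dots,R\}$, and set $D=D_{H_\rho}(P)$. For every $G$ of size at most $N$, this procedure gives
$$|D|\le d,\qquad\Pr[x\in D]\le2/R\ \text{ for all }x,\qquad\Pr[f(P\cup(G\setminus D))=1]<1/8.\tag{3}$$

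*Step 3: the contradiction.* Draw independent $P_{ij}\sim\pi$ for $1\le i,j\le t$. Independently, draw $Z$ witnessing that $2t^2M$ is good. Put
$$Q=Z\cup\bigcup_{i,j}P_{ij},\qquad G_i=Z\cup\bigcup_{i'\ne i}\bigcup_jP_{i'j}.$$
Then $|G_i|\le N$, and $G_i$ is independent of $P_{i1},\dots,P_{it}$. Obtain $D_{ij}$ from $G_i$ and $P_{ij}$ by Step 2, with a fresh $\rho$ each time, and put
$$C_{ij}=P_{ij}\cup(G_i\setminus D_{ij})\subseteq Q.$$
Conditionally on $G_i$, the pairs $(P_{ij},D_{ij})$ for $1\le j\le t$ are independent and satisfy (3). Consider three events.

- $f(Q)=0$. This has probability at most $1/3$, by the choice of $Z$.
- $D_{ij}\cap D_{ij'}\ne\emptyset$ for some $i$ and $j\ne j'$. This has probability at most $(t^3/2)(2d/R)=1/4$.
- $f(C_{ij})=1$ for at least half of the pairs $(i,j)$. This has probability at most $1/4$, by Markov's inequality.

Fix an outcome in which none of them occurs. Each $x\in Q$ belongs to $G_i$ for all but at most one $i$. When $x\in G_i$, it is missing from at most one of $C_{i1},\dots,C_{it}$. So $x$ is missing from at most $2t$ of the $t^2$ sets $C_{ij}$.

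Apply Lemma 3 at $Q$, with $E=Q\setminus C_{ij}$ for a uniform pair $(i,j)$. It shows that $f(C_{ij})=0$ for a proportion of at most $2q/t=1/2$ of the pairs. Then the third event does occur, a contradiction. The Claim is proved.

*Step 4: independent repairs force the verdict.* By the Claim and the minimax theorem for finite games, some random set of size at most $s$ repairs each fixed set of size at most $2M$ with probability at least $1/32$. The union of $96(k+1)$ independent copies has size at most $M/(k+1)$. It fails to repair a given such set with probability at most $e^{-3(k+1)}\le1/(3(k+1))$.

Let $Z_0,\dots,Z_k$ be independent copies of this union, and let $Z^*=\bigcup_iZ_i$. Then $|Z^*|\le M$. Fix $P$ with $|P|\le M$, and put $Q_i=P\cup\bigcup_{j\ne i}Z_j$. This set has size at most $2M$ and is independent of $Z_i$. So, with probability at least $2/3$, there are sets $Y_i\subseteq Z_i$ with $f(Q_i\cup Y_i)=1$ for all $i$.

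In that event, consider the sets $(Z^*\cup P)\setminus(Q_i\cup Y_i)$. The $i$-th is contained in $Z_i\setminus Q_i$, so they are pairwise disjoint. If $f(Z^*\cup P)=0$, all $k+1$ of them would be critical at $Z^*\cup P$. Hence $f(Z^*\cup P)=1$, and $M$ is good. ∎

### A.2 Results of Section 3

We first note that **in a pure debate of width $m$, every verdict has a justification of size at most $m$.**

Suppose $f_\gamma(A)=1$, and let $C$ be the constant objection for $A$. If $C\subseteq A'\subseteq A$, no world outside $F(A)$ has a case within $A'$ that withstands $C$. So $F(A')\subseteq F(A)$, and $C$ is a justification.

Suppose $f_\gamma(A)=0$. Take $w\in F(A)\setminus[\![\gamma]\!]$ and its constant scenario $B$. Then $w$ stays optimal whenever $B\subseteq A'\subseteq A$, so $B$ is a justification.

**Proof of Proposition 1.** Given a biorder, let $(w,B)\preceq C$ iff $w\in B$ and $w\le u$ for all $u\in C$. At width 1, the optimal worlds for $A$ are those selected by the biorder, with witness $B=\{w\}$. For $A\ne\emptyset$, a world $u\in A$ with the smallest down-set gives a decisive objection $\{u\}$. For $A=\emptyset$, use the empty objection. So BOB operators are based on pure debates of width 1.

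Such debates satisfy $\mathrm{Dis}_1$, by the note above.

Finally, assume $\mathrm{Dis}_1$ and Success. From $F(\mathcal U)\subseteq F(A)\cup F(\mathcal U\setminus A)$ we get $F(\mathcal U)\cap A\subseteq F(A)$, which is Inclusion. Theorem 1 now applies. ∎

**Proof of Theorem 2.** *(Soundness)* Suppose $D_0,\dots,D_{2m}$ are disjoint and critical for $f_\gamma$ at $A$. A scenario meets at most $m$ of them. So every lottery in $A$ lies inside some $A'=A\setminus D_i$ with probability greater than $1/2$. The two lotteries in each case below are drawn independently.

Suppose $f_\gamma(A)=1$. Take the decisive lottery $\mathbf C$ for $A$, and choose $A'$ for it. There is $w\in F(A')\setminus[\![\gamma]\!]$, with a witnessing lottery $\mathbf B$ in $A'$. Then
$$\Pr[(w,\mathbf B)\preceq\mathbf C]>\tfrac12\cdot\tfrac23=\tfrac13.$$
As $w\notin F(A)$, this contradicts the choice of $\mathbf C$.

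Suppose $f_\gamma(A)=0$. Take $w\in F(A)\setminus[\![\gamma]\!]$ with witness $\mathbf B$, and choose $A'$ for $\mathbf B$. Then $w\notin F(A')$. The decisive lottery $\mathbf C$ for $A'$ gives $\Pr[(w,\mathbf B)\not\preceq\mathbf C]>1/3$, contradicting the choice of $\mathbf B$.

*(Completeness)* Assume $\mathrm{Dis}_k$, and define a debate of width $m_k$ by (1). Fix $A$.

For $w\in F(A)$, apply Lemma 1 to $f_\gamma$ with $[\![\gamma]\!]=\mathcal U\setminus\{w\}$. It gives a lottery $\mathbf B$ in $A$ with $\Pr[w\in F(\mathbf B\cup C)]\ge2/3$ for every scenario $C\subseteq A$. So $w$ is optimal.

Next apply Lemma 1 to $f_\gamma$ with $[\![\gamma]\!]=F(A)$. It gives a lottery $\mathbf C$ in $A$ with $\Pr[F(B\cup\mathbf C)\subseteq F(A)]\ge2/3$ for every scenario $B\subseteq A$. Hence $\Pr[(w,B)\preceq\mathbf C]\le1/3$ for all such $B$ and all $w\notin F(A)$. By averaging, no $w\notin F(A)$ is optimal.

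So the optimal worlds are exactly $F(A)$, and $\mathbf C$ witnesses decisiveness. ∎

**Proof of Theorem 3.** Use the debate of width $m=m_k$ from Theorem 2. If $f_\gamma(A)=1$, take the decisive lottery for $A$. Otherwise take the witnessing lottery of some $w\in F(A)\setminus[\![\gamma]\!]$. In either case the lottery satisfies at most $(n+1)^{m+1}$ inequalities from Definition 4.

Draw $\ell=36(m+1)|\mathcal P|$ independent samples from it. By Hoeffding's inequality, each empirical frequency falls on the wrong side of $1/2$ with probability at most $e^{-\ell/18}<(n+1)^{-(m+1)}$. So for some sample, the uniform lottery on it satisfies all the inequalities with $1/2$ in place of $1/3$ or $2/3$.

Let $J$ be the union of this sample, and let $J\subseteq A'\subseteq A$. The sampled lottery is a lottery in $A'$.

In the first case, a world in $F(A')\setminus F(A)$ would have a lottery that withstands the sampled one with probability both at least $2/3$ and at most $1/2$. So $F(A')\subseteq F(A)$.

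In the second case, suppose $w\notin F(A')$. The sampled lottery would withstand the decisive lottery for $A'$ with probability both at least $1/2$ and at most $1/3$. So $w\in F(A')$.

Thus $J$ is a justification, and $|J|\le m\ell$. ∎

**Proof of Proposition 2.** Let $j=\lfloor|\mathcal P|/2\rfloor$, and let $A^*$ consist of all worlds but one. Take a uniformly random tournament on $A^*$. The probability that some $j$ worlds are not all beaten by a common further world is at most $n^j(1-2^{-j})^{n-1-j}$. This tends to 0, since $2^j\le\sqrt n$. Fix a tournament where it does not happen, and let the omitted world beat all others.

Put $F(A)=\{e\}$ if $e\in A$ beats every other member of $A$, and $F(A)=\emptyset$ if there is no such *winner*. Success and Disjunctive Overlap are immediate.

For $\mathrm{Dis}_3$, note that if $A$ has a winner, every critical set contains it. Suppose $A$ has no winner and $D_0,\dots,D_3$ are disjoint and critical. Each $A\setminus D_i$ then has a winner $e_i$. These are distinct, since a common winner of two of the sets would win in $A$. For each of the six pairs $\{i,i'\}$ we have $e_i\in D_{i'}$ or $e_{i'}\in D_i$, as otherwise each would beat the other. But each $e_i$ lies in at most one $D_{i'}$, which accounts for only four pairs.

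Finally, $F(A^*)=\emptyset$, while every $J\subseteq A^*$ with $|J|\le j$ extends to a subset of $A^*$ with a winner. So the verdict on $\bot$ at $A^*$ has no justification of size at most $j$. The statement on pure debates follows from the note at the start of this subsection. ∎

### A.3 Results of Section 4

Let $\mathcal O$ be vocabulary-independent. Call it *unbounded* if no $\mathrm{Dis}_k$ holds for all its members.

A *configuration of size* $\ell\ge1$ consists of a member $F$, a sentence $\gamma$, a set $A$, disjoint sets $D_1,\dots,D_\ell$ critical for $f=f_\gamma$ at $A$, and a surjection $b:\mathcal U\to\{0,1\}$. We require that:

- either $\gamma$ is inconsistent, or $b$ is the indicator function of $[\![\gamma]\!]$;
- $b(A\setminus\bigcup_iD_i)=b(A)$. We call this non-empty set $V$.

An unbounded class has configurations of every size. Start with $\ell+2$ disjoint critical sets. As $f_\gamma$ is not constant, $\gamma$ is not a tautology, so a suitable $b$ exists. Pick one world of $A$ for each value in $b(A)$, and keep $\ell$ critical sets that avoid these worlds.

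For a target vocabulary $\mathcal P'$ with $n\ge4$ worlds, fix an atom $g$. Identify the worlds with $(X\cup\{o\})\times\{0,1\}$, where $X=\{1,\dots,n/2-1\}$ and the last coordinate is the value of $g$.

**Lemma 4.** *Fix a configuration of size $\ell$. Let $\gamma'$ be $\bot$ if $\gamma$ is inconsistent, and $g$ otherwise. For all $S_1,\dots,S_\ell\subseteq X$, some member of $\mathcal O$ over $\mathcal P'$ has a verdict function $f'$ for $\gamma'$ with*
$$f'(T\times V)=f\Big(A\setminus\bigcup\{D_i\mid T\subseteq S_i\}\Big)\quad\text{for all non-empty }T\subseteq X.$$

*Proof.* For $v\in\mathcal U$, put
$$X_v=\begin{cases}X\setminus S_i&\text{if }v\in D_i,\\ \emptyset&\text{if }v\notin A\text{ and }b(v)\in V,\\ X&\text{otherwise.}\end{cases}$$
Take a neutral extension of $F$ in $\mathcal O$ by $|\mathcal P'|-1$ new atoms, and identify its worlds with $\mathcal U\times(X\cup\{o\})$. Define $h(v,x)=(x,b(v))$ if $x\in X_v$, and $h(v,x)=(o,b(v))$ otherwise.

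Each value of $b$ is taken at some $v$ with $X_v=X$, so $h$ is onto. The reduct along $h$ therefore belongs to $\mathcal O$. We have $h^{-1}[\![\gamma']\!]=[\![\gamma]\!]\times(X\cup\{o\})$. The restriction of $h^{-1}(T\times V)$ to the old atoms is
$$\{v\mid b(v)\in V,\ X_v\cap T\ne\emptyset\}=A\setminus\bigcup\{D_i\mid T\subseteq S_i\}.$$
The formula now follows from the definitions of reduct and neutral extension. ∎

For $n\ge8$, call an operator over $\mathcal P'$ *brittle* if there are a non-empty $V\subseteq\{0,1\}$ and $\gamma'\in\{\bot,g\}$ with the following property: the verdict on $\gamma'$ at $X\times V$ differs from that at $T\times V$ for every non-empty $T\subsetneq X$. The $n/2-1$ sets $\{x\}\times V$ are then disjoint and critical at $X\times V$.

**Lemma 5.** *If $\mathcal O$ is unbounded, it has a brittle member over every vocabulary with $n\ge8$.*

*Proof.* Discarding critical sets from a configuration leaves a configuration. So, by Ramsey's theorem, for each $\ell$ there is a configuration of size $\ell$ in which $f(A\setminus\bigcup_{i\in I}D_i)$ depends only on $|I|$. By König's lemma, there is a single $\phi:\mathbb N\to\{0,1\}$ such that, for every $\ell$, this value is $\phi(|I|)$ in some configuration of size $\ell$. Criticality gives $\phi(0)\ne\phi(1)$.

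Let $c$ be a value that $\phi$ takes infinitely often. Choose $a_X\in\{0,1\}$ with $\phi(a_X)\ne c$. Go through the non-empty $T\subsetneq X$ in order of decreasing size, and choose $a_T\in\mathbb N$ so that
$$\phi\Big(\sum_{T\subseteq S\subseteq X}a_S\Big)=c.$$
Form a list containing each non-empty $S$ exactly $a_S$ times, and $\emptyset$ once. Apply Lemma 4 to this list and a configuration of the same size that realises $\phi$. The resulting operator is brittle. ∎

**Proof of Theorem 4.** *(a)⇒(b).* A relational semantics allows at most $2^{\mathrm{poly}(n)}$ members, which is below the stated bound for large $n$.

*(b)⇒(c).* Suppose $\mathcal O$ is unbounded, and fix any vocabulary with $n\ge4$. Let $\mathcal M$ be the family of subsets of $X$ of size $n/4$. This is a largest one among the $n/2$ size classes of subsets of $X$, so $|\mathcal M|\ge2^{n/2}/n$.

Fix one configuration whose critical sets are indexed by $\mathcal M$. For $\mathcal F\subseteq\mathcal M$, apply Lemma 4 with $S_T=T$ for $T\in\mathcal F$ and $S_T=\emptyset$ otherwise. No member of $\mathcal M$ contains another. So for $T\in\mathcal M$ we get $f'(T\times V)\ne f(A)$ iff $T\in\mathcal F$. Distinct families thus give distinct operators, and (b) fails.

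*(c)⇒(d)* is Theorem 2.

*(d)⇒(a).* For $0\le i,j\le m$, record by a relation of arity $1+i+j$ whether $(w,B)\preceq C$ holds when $|B|=i$ and $|C|=j$.

*(c)⇒(e)* is Theorem 3.

*(e)⇒(c).* If $\mathcal O$ is unbounded, Lemma 5 gives verdicts whose justifications all have size at least $2^{|\mathcal P|-1}-1$, over all large vocabularies. ∎

**Extensibility in Example 2.** Put $F^+(A)=A\cap r^{-1}F(rA)$. By Success for $F$, this is a neutral extension, and it inherits Success and Consistency.

Given Success, Disjunctive Overlap says that $F(A)\cap B\subseteq F(B)$ whenever $B\subseteq A$. This passes to $F^+$ because $rB\subseteq rA$.

For Cautious Monotony, let $F^+(A)\subseteq B\subseteq A$. Then $F(rA)\subseteq rB\subseteq rA$. So $F(rB)\subseteq F(rA)$, and hence $F^+(B)\subseteq F^+(A)$. ∎

**Proof of Theorem 5.** We use the following theorem of Graham and Rothschild (1971).

> For all positive integers $j\le\ell$ and $c$, and every sufficiently large finite set, if its partitions into $j$ non-empty parts are coloured with $c$ colours, then some partition into $\ell$ non-empty parts has all its $j$-part coarsenings of the same colour.

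By repeated application, this holds simultaneously for any finite set of values of $j$.

Let $\Phi$ be the given postulates, together with postulates expressing Closure. Let $e\ge2$ bound the number of variables in each of them, and let $\mathcal O$ be the class defined.

*Tables.* Write worlds as $(X\cup\{o\})\times\{0,1\}$ as above, and consider a tuple of sentences. The *type* of $x\in X\cup\{o\}$ lists their truth values at $(x,0)$ and $(x,1)$. The *profile* of the tuple consists of the type of $o$ and the types occurring in $X$, listed in order of first occurrence.

A *table* is a set $\tau$ of profiles of pairs. There are finitely many tables. Over each vocabulary, a table defines an extensional map by
$$\gamma\in K\circ\alpha\quad\text{iff}\quad\text{the profile of }(\alpha,\gamma)\text{ belongs to }\tau.$$

The profile of an $e$-tuple determines which Boolean combinations of its members are valid. It also determines the profile of every pair of such combinations. So it determines whether the corresponding instance of a postulate holds under $\tau$. When $|X|\ge4^e$, every profile of an $e$-tuple occurs. Hence whether $\tau$ satisfies $\Phi$ is the same for all such vocabularies.

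The same is true of brittleness. Given $V$ and $\gamma'$, it concerns three profiles: the one for $T=X$, and the two for non-empty $T\subsetneq X$, according to whether $1\in T$.

*The algorithm.* Fix a vocabulary $\mathcal P_0$ with $|X_0|\ge4^e$. Check exhaustively whether some table defines a brittle operator over $\mathcal P_0$ that satisfies $\Phi$. Answer "no relational semantics" iff one does.

*Correctness.* If such a table exists, it defines brittle members over all larger vocabularies. So $\mathcal O$ is unbounded, and has no relational semantics by Theorem 4.

Conversely, suppose $\mathcal O$ has no relational semantics. By Theorem 4 and Lemma 5, it has a brittle member with $X$ as large as we like. For $j\le16$, order the parts of each $j$-part partition of $X$ by their least elements. Assigning one of the 16 types of pairs to $o$ and to each part specifies a pair $(\alpha,\gamma)$. Colour the partition by the set of assignments for which $\gamma\in K\circ\alpha$. The number of colours does not depend on $X$.

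Choose a partition into $|X_0|$ parts whose $j$-part coarsenings have one colour for each $j\le16$. Number its parts in order of their least elements. Take the reduct along the map that replaces $x\in X$ by the number of its part, keeping $o$ and the last coordinate.

This reduct belongs to $\mathcal O$ and is brittle. A pair $(\alpha,\gamma)$ over $\mathcal P_0$ with $j$ types in $X_0$ determines a $j$-part coarsening, whose parts are ordered as those types first occur. So whether $\gamma\in K\circ\alpha$ depends only on the profile of the pair. The reduct is therefore defined by a table, which the algorithm finds. ∎

### A.4 Results of Section 5

**Proof of Corollary 1.** For non-tautological $\gamma$, we have $f_\gamma(A)=1$ iff $A$ is incredible. So the two conditions are exactly $\mathrm{Dis}_k$, and Theorem 4 applies.

The maps $h^{-1}$ and $r$ preserve unions and non-emptiness. Hence C3, C4′ and single-sentence closure each define a vocabulary-independent class. Take $A\subsetneq\mathcal U$ with $|A|=k+1$. Making exactly the supersets of $A$ credible satisfies single-sentence closure and C4′. Making exactly $\emptyset$ and $A$ incredible satisfies C3. In both cases all $k+1$ singletons of $A$ are critical at $A$. ∎

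**Proof of Proposition 3.** Under C3 and C4′, both the credible and the incredible sets are closed under unions. Put $B_1=\mathcal U$. Let $B_{i+1}$ be the union of the non-empty subsets of $B_i$ whose status differs from that of $B_i$. If $B_{i+1}\ne\emptyset$, it has the opposite status to $B_i$ and so is a proper subset.

We obtain a partition of $\mathcal U$ into non-empty layers $E_i=B_i\setminus B_{i+1}$. A non-empty set is credible iff the first layer it meets has odd index. The depth equals the number of layers: the $B_i$ form an alternating chain, and along any alternating chain the index of the first layer met strictly increases.

Neutral extensions preserve the number of layers. Alternating chains in a reduct pull back along $h^{-1}$. So the listed classes are vocabulary-independent.

Conversely, suppose a vocabulary-independent class has a member with layers $E_1,\dots,E_d$ over $\mathcal U$. Take any credible set with layers $E'_1,\dots,E'_{d'}$ over $\mathcal U'$, where $d'\le d$. Extend the member neutrally to $\mathcal U\times\mathcal U'$. For $v\in E_i$, let $h(v,x)=x$ if $x\in E'_{\min(i,d')}$, and let $h(v,x)$ be a fixed element of that layer otherwise.

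The map $h$ is onto. If the first layer met by $A'\subseteq\mathcal U'$ is $E'_j$, then the first layer met by $r(h^{-1}A')$ is $E_j$. So the reduct along $h$ is the chosen credible set.

The class thus contains every credible set of depth at most $d$ satisfying C3 and C4′. It is therefore determined by the supremum of the depths of its members. ∎
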